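# Nonuniform Proper Learnability Can Be Undecidable for Universally Measurable Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypothesis class is nonuniformly learnable if some rule, choosing from within the class, drives its error to the least possible value under every distribution. Buescher and Kumar gave a sufficient condition for this. We look for one that is also necessary, assuming a Borel-parametrized class, a bounded loss, and universally measurable rules. We construct a class of binary classifiers whose learnability is independent of the ZFC axioms, provided these are consistent. Under Martin's axiom and the negation of the continuum hypothesis, a two-step procedure learns it. Under the axiom of constructibility, every rule fails on some noiseless distribution, with error tending to 1. Hence no criterion that is unaffected by forcing can be proved to characterize learnability. We also prove, in ZFC, an exact Bayesian characterization of learnability up to null sets of samples.

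## 1 Introduction

Suppose that we have settled on a class of models, and we want a procedure that, given enough independent observations, returns a nearly best member of the class. The number of observations may depend on the unknown distribution. This is the *nonuniform learning* problem of Buescher and Kumar [1]. Today it would be called universally consistent, proper, agnostic learning.

For binary classifiers, [1] shows that the problem can be solved whenever the class is an increasing union of classes of finite Vapnik-Chervonenkis (VC) dimension. The method uses one part of the data to propose simple candidates and another part to choose among them. The condition is not necessary, and so one would like to know exactly which classes can be learned.

In this paper we show that this question has no answer of the customary kind. We exhibit a class of compact subsets of the Cantor set, specified by a finite program, that is learnable in one model of set theory and unlearnable in another. The setting is ordinary binary classification with all distributions allowed, and learners are required to be universally measurable. To our knowledge, this is the first example in that setting of a class whose learnability can be changed by forcing.

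We also locate the difficulty. A prior distribution under which even the Bayes rule fails is an obvious obstacle to learning. We prove that it is the only obstacle if null sets of samples may be discarded. Our example shows that ZFC cannot prove this without the null sets.

Section 2 fixes the definitions. Section 3 reviews earlier work and gives the Bayesian characterization. Section 4 constructs the class and draws the consequences. The longer proofs are in the Appendix.

## 2 Learning

Labeled points are drawn independently from $S=X\times Y$ according to an unknown $P$ in a known family $\mathcal P$. Here $X$ is a Polish space and $Y\subseteq\mathbb R^q$ is closed. We write $\tilde s(n)$ for the first $n$ points and $\mathcal P^*$ for the family of all Borel probability measures on $S$. As in [1],

$$\operatorname{err}(P,h):=E_P\|h(x)-y\|,\qquad \operatorname{opt}(P,\mathcal H):=\inf_{h\in\mathcal H}\operatorname{err}(P,h).$$

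The following assumption is in force throughout.

**Assumption 2.1.** *The class is $\mathcal H=\{h_\theta:\theta\in\Theta\}$, where $\Theta$ is a nonempty Polish space and $(\theta,x)\mapsto h_\theta(x)$ is Borel. The loss $\|h(x)-y\|$ is at most 1. The family $\mathcal P$ is analytic in the weak topology.*

A set or map is *universally measurable* if it is measurable for the completion of every Borel probability measure. A *rule* is a universally measurable map from some $S^n$, $n\ge1$, to $\Theta$. We identify its output with the corresponding hypothesis. A *learner* $g$ consists of one rule for each $n$.

**Definition 2.1.** *A learner $g$ is consistent at $P$ if*

$$\operatorname{err}(P,g[\tilde s(n)])\to\operatorname{opt}(P,\mathcal H)$$

*in probability. The pair $(\mathcal P,\mathcal H)$ is (nonuniformly) learnable if some learner is consistent at every $P\in\mathcal P$.*

This is the definition in [1], where measurability is set aside. Our conventions for classes and learners are those customary in the theory of universal learning [2], [3].

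We use the following facts from [4]. Analytic sets are universally measurable, and universally measurable maps are closed under composition. Every nonempty analytic set is a continuous image of $\mathbb N^{\mathbb N}$. Every uncountable Borel set contains a nonempty perfect set. Finally, from each nonempty section of an analytic subset of a product of Polish spaces one can select a point in a universally measurable way (the Jankov-von Neumann theorem).

## 3 The Problem of Characterizing Learnability

For binary classifiers, several neighboring problems have complete solutions. If one sample size must serve for all distributions, the criterion is finite VC dimension [5], [6]. If the sample size may depend on the target alone, the class must be a countable union of classes of finite VC dimension [7]. If the learner may leave $\mathcal H$, consistency can always be achieved [8], and the attainable rates are determined by the infinite trees that $\mathcal H$ shatters [2], [3].

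There are also negative results. Ben-David et al. [9] showed that uniform learnability can be independent of ZFC in a problem of maximizing expectations, and Asilis et al. [10] carried this over to proper multiclass learning. The positive half of that independence relies on nonmeasurable maps; see [11]. Hanneke et al. [12] found that consistency on nonseparable metric spaces depends on set theory. Caro [13] constructed classes for which ZFC cannot decide whether the VC dimension is finite. In his examples the VC criterion remains correct, and only its evaluation is in doubt. None of these results rules out a characterization of Definition 2.1.

We begin with the selection step of [1], in a form that allows any countable family of rules $\phi_i:S^{n_i}\to\Theta$ to propose the candidates. A similar reduction is developed in [14].

**Procedure 3.1.** *Selecting from a pool.*

Divide the odd-numbered sample points into consecutive blocks, and assign to each $\phi_i$ infinitely many blocks of length $n_i$. Given $\tilde s(m)$, do the following.

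1. Apply the assigned rule to each completed block. This yields a pool of at most $m$ hypotheses.
2. Return the first member of the pool that has the least empirical error on the even-numbered points. Until this is possible, return a fixed hypothesis.

**Lemma 3.1.** *If $\operatorname{err}(P,\phi_i)\le r$ with positive $P^{n_i}$-probability for some $i$, then the learner of Procedure 3.1 satisfies $\limsup_m\operatorname{err}(P,g[\tilde s(m)])\le r$ almost surely.*

**Proof:** Almost surely, some block puts a hypothesis of error at most $r$ into the pool. Condition on the odd-numbered points. By Hoeffding's inequality [15], the probability that some error in the pool is misestimated by more than $\epsilon$ is at most $2m\exp(-2\lfloor m/2\rfloor\epsilon^2)$. This is summable in $m$. $\square$

Next we define the natural obstacle to learning.

**Definition 3.1.** *A probability measure $\pi$ on $\mathcal P$ is a hard prior if*

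$$\inf_n\ \inf_{\phi}\int E_{P^n}\operatorname{err}(P,\phi)\,d\pi(P)>\int\operatorname{opt}(P,\mathcal H)\,d\pi(P),$$

*where $\phi$ ranges over the rules on $S^n$.*

**Theorem 3.1.** *Under Assumption 2.1, the following are equivalent.*

*(a) There is no hard prior for $(\mathcal P,\mathcal H)$.*

*(b) For every sequence of probability measures $\nu_n$ on $S^n$, there are Borel sets $D_n$ with $\nu_n(D_n)=1$ and a learner that is consistent at every $P\in\mathcal P$ satisfying $P^n(D_n)=1$ for all $n$.*

**Proof:** See the Appendix.

No compactness of $\mathcal H$ is assumed, and the measures $P^n$ in (b) may be singular with respect to $\nu_n$. The theorem is akin to the duality between modulus and probability measures in [16]. Its proof borrows the use of the Krein-Šmulian theorem from arbitrage theory [17].

If the sets $D_n$ could be dispensed with, we would have a characterization of learnability. We now show that ZFC cannot establish this.

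## 4 A Class Whose Learnability Is Undecidable

From here on, $Y=\{0,1\}$, and we identify a hypothesis with the set on which it equals 1.

### 4.1 Curves and patches

Let $R$ be the ring of 2-adic integers, with its Haar probability measure. It is a compact integral domain containing $\mathbb Z$, and binary digits identify it with $\{0,1\}^{\mathbb N}$. For $k\ge1$, let $R_k$ be the set of polynomials

$$p(t)=a_0+a_1t+\dots+a_{k-1}t^{k-1}+bt^k$$

over $R$. We write $p=(a,b)$, with $a\in R^k$ and $b\in R$. Distinct members of $R_k$ agree at no more than $k$ points.

Let $X$ be the space of sequences $x=(t,x_1,x_2,\dots)$ in $R$. It is homeomorphic to the Cantor set. For $p\in R_k$, put

$$V(k,p):=\{x\in X:x_k=p(t)\}.$$

**Definition 4.1.** *Let $Q=(Q_1,Q_2,\dots)$, where each $Q_k\subseteq R_k$ is coanalytic. The class $\mathcal H_Q$ consists of*

1. *the curves $\Gamma_{\mathbf p}:=\bigcap_kV(k,p_k)$, for all $\mathbf p=(p_1,p_2,\dots)\in\prod_kR_k$; and*
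2. *the patches $V(k,p)\cap U$, for all $k$, all $p\in R_k\setminus Q_k$, and all clopen $U\subseteq X$.*

To parametrize this class, write $R_k\setminus Q_k$ as the projection of a closed set $F_k\subseteq R_k\times\mathbb N^{\mathbb N}$. Index a curve by $\mathbf p$, and a patch by $k$, $U$, and a point of $F_k$. There are countably many clopen sets, so $\Theta$ is Polish. The set $\{(\theta,x):h_\theta(x)=1\}$ is closed, so Assumption 2.1 holds.

Suppose that the sample points lie on a curve. A finite sample determines the first few of its polynomials, but, as in Shamir's secret sharing scheme [18], it leaves the rest undetermined. If one of the polynomials lies outside $Q$, the learner will eventually find it and can use a patch. Otherwise, the learner must guess the entire curve. Whether it can do so depends on the size of $Q$.

**Definition 4.2.** *The set $Q_k$ is unavoidable if it meets every closed set $A\subseteq R_k$ whose sections $\{a:(a,b)\in A\}$, $b\in R$, are all nonempty.*

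Let $P_{\mathbf p}$ be the distribution of the point $(t,p_1(t),p_2(t),\dots)$ with label 1, where $t$ is Haar distributed. Note that $\operatorname{err}(P_{\mathbf p},\Gamma_{\mathbf p})=0$.

**Lemma 4.1.** *Suppose that every $Q_k$ is unavoidable. For each learner $g$ with values in $\mathcal H_Q$ and each $\delta>0$, there is a $\mathbf p$ such that*

$$\sum_{n=1}^\infty E\big[1-\operatorname{err}(P_{\mathbf p},g[\tilde s(n)])\big]\le\delta$$

*when the sample is drawn from $P_{\mathbf p}$. In particular, the error tends to 1 almost surely.*

**Proof:** See the Appendix.

When $Q$ is small, the curve can be guessed by taking the simplest consistent polynomials. Write MA for Martin's axiom and CH for the continuum hypothesis. Under MA $+\ \neg$CH, a union of $\aleph_1$ Borel sets is universally measurable [19]. Pestov [20] has also used MA to obtain learning rules from a well-ordering.

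**Assumption 4.1.** *The sets $Q'_k\subseteq Q_k$ are all countable; or they all have cardinality at most $\aleph_1$, and* MA $+\ \neg$CH *holds.*

Well-order each $Q_k'$ so that every member has countably many predecessors, and call the earlier members *simpler*.

**Procedure 4.1.** *Learning curves and patches.*

Run Procedure 3.1 with the following rules. Their inputs are points $x^1,\dots,x^j$ with first coordinates $t_1,\dots,t_j$, and they ignore the labels.

1. For each $k\ge1$, $0\le j\le k+1$, and clopen $U$: select $p\in R_k\setminus Q_k$ such that $V(k,p)$ contains the $j$ points, and return $V(k,p)\cap U$.
2. For each $j\ge0$ and $i\ge1$: select a curve through the $j$ points, the same for all $i$. Add $i\prod_{l\le j}(t-t_l)$ to its $(j+1)$st polynomial, and return the resulting curve.
3. For $j=1$: return the curve whose $k$th polynomial, for every $k$, is the simplest $p\in Q'_k$ with $x^1\in V(k,p)$.

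A rule with $j=0$ is regarded as a constant rule on $S$. A rule that cannot be carried out returns a fixed curve.

**Lemma 4.2.** *Under Assumption 4.1, Procedure 4.1 defines a universally measurable learner $g$. For every $P\in\mathcal P^*$,*

$$\limsup_m\operatorname{err}(P,g[\tilde s(m)])\le\operatorname{err}(P,h)\quad\text{almost surely}$$

*for each $h\in\mathcal H_Q$, except possibly the curves $\Gamma_{\mathbf p}$ with $\mathbf p\in\prod_kQ_k\setminus\prod_kQ_k'$.*

**Proof:** See the Appendix.

In particular, $(\mathcal P^*,\mathcal H_Q)$ is learnable whenever Assumption 4.1 holds with $Q'=Q$.

### 4.2 The class $\mathcal H^*$

We now define a single $Q$ that is unavoidable in one model of set theory and small in another. We need the following classical facts; see [21], especially Chapters 13–16 and 25.

* **(i)** The constructible elements of $\{0,1\}^{\mathbb N}$ form a parameter-free $\Sigma^1_2$ set of cardinality at most $\aleph_1$. Under the axiom of constructibility, $\mathrm V=\mathrm L$, this set is all of $\{0,1\}^{\mathbb N}$.
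* **(ii)** Every parameter-free $\Pi^1_1$ relation contains the graph of a function with the same domain, and this graph can be taken parameter-free $\Pi^1_1$ (Kondô-Addison).
* **(iii)** If ZFC is consistent, so is ZFC $+\ \mathrm V=\mathrm L$. Forcing can make MA $+\ \neg$CH true. It can instead make CH true and the set in (i) countable.
* **(iv)** Forcing does not change the truth of $\Sigma^1_2$ or $\Pi^1_2$ statements (Shoenfield).

For $b\in R$, let $b^{\mathrm{ev}}$ be the sequence of its even-numbered digits. By (i) and (ii), there is a parameter-free $\Pi^1_1$ set $C\subseteq R$ that $b\mapsto b^{\mathrm{ev}}$ maps one-to-one onto the constructible sequences.

List the basic clopen subsets of $R_k$ effectively. For a binary sequence $c$, let $A_k(c)$ be what remains of $R_k$ after deleting the $i$th basic set whenever $c_i=1$. Every closed subset of $R_k$ has this form. Order $R^k$ lexicographically by interleaving digits, and define

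$$Q_k^*:=\big\{(a,b):b\in C\text{ and }a=\min\{a':(a',b)\in A_k(b^{\mathrm{ev}})\}\big\}.$$

By compactness, the second condition is arithmetical. Thus $Q^*_k$ is $\Pi^1_1$ uniformly in $k$, and the closed sets $F_k$ can be given by uniformly computable trees. Put $\mathcal H^*:=\mathcal H_{Q^*}$. The same finite program specifies this class in every model considered below.

**Theorem 4.1.**

*(a) If* MA $+\ \neg$CH *holds, or if there are only countably many constructible reals, then $(\mathcal P^*,\mathcal H^*)$ is learnable, with almost sure convergence.*

*(b) If $\mathrm V=\mathrm L$, then for every learner there is a $P\in\mathcal P^*$ under which some member of $\mathcal H^*$ has error 0, while the learner's error tends to 1 almost surely.*

*Consequently, if ZFC is consistent, the learnability of $(\mathcal P^*,\mathcal H^*)$ by universally measurable learners is independent of ZFC, and also of* ZFC $+$ CH.

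**Proof:** For each $b\in C$, the set $Q_k^*$ contains at most one polynomial $(a,b)$. It therefore has no more members than there are constructible reals. In both cases of (a), Assumption 4.1 holds with $Q'=Q^*$, and Lemma 4.2 applies.

Now assume $\mathrm V=\mathrm L$, and let $A=A_k(c)$ be a closed set with all sections nonempty. Since $c$ is constructible, there is $b\in C$ with $b^{\mathrm{ev}}=c$. If $a$ is the least point of the section of $A$ at $b$, then $(a,b)\in A\cap Q_k^*$. So $Q_k^*$ is unavoidable, and Lemma 4.1 gives (b). The final assertion follows from (iii). $\square$

Call a class *closed* if $\Theta$ and $\{(\theta,x):h_\theta(x)=1\}$ are closed in the ambient spaces used in Section 4.1. Such a class has a *code*: a real that lists basic open sets whose unions are the two complements.

**Corollary 4.1.** *Consider learnability over $\mathcal P^*$, in the sense of Definition 2.1.*

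*(a) If ZFC is consistent, then no property of codes that is provably unchanged by forcing can be proved in ZFC to characterize the learnable closed classes. This excludes all $\Sigma^1_2$ and $\Pi^1_2$ properties.*

*(b) ZFC proves that $(\mathcal P^*,\mathcal H^*)$ has no hard prior. Under $\mathrm V=\mathrm L$, the null sets in Theorem 3.1 are therefore indispensable.*

*(c) ZFC proves that every $\boldsymbol\Pi^1_2$ subset of $\{0,1\}^{\mathbb N}$ reduces continuously to the set of codes of learnable closed classes. In particular, that set is neither analytic nor coanalytic.*

**Proof:** See the Appendix.

By comparison, finite VC dimension is a coanalytic property of the code. So is the absence of the infinite shattered trees of [2].

## 5 Concluding Remarks

We have shown that the learnability notion of [1], with universally measurable learners, has no provable characterization that is unaffected by forcing. Up to null sets of samples, it is characterized exactly by the absence of a hard prior.

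The independence result has three limits. It concerns learners that must stay within $\mathcal H$. It does not carry over to learners required to be Borel, because the existence of a consistent Borel learner for a closed class is a $\Sigma^1_2$ statement. Finally, stronger axioms decide our particular example: a measurable cardinal makes the constructible reals countable, and so makes $\mathcal H^*$ learnable. Corollary 4.1(c) is unaffected by such axioms. We do not know whether they make the absence of a hard prior sufficient for learnability in general.

## Appendix

### A.1 Proof of Theorem 3.1

Assume (b), and let $\pi$ be a prior. Take $\nu_n=\int P^n\,d\pi$. The resulting learner is consistent at $\pi$-almost every $P$, so by bounded convergence $\pi$ is not hard.

Now assume (a), and let the $\nu_n$ be given. Fix $s_0\in S$, and define a probability measure on $S^{\mathbb N}$ by

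$$\bar\nu:=\sum_{n\ge1}2^{-n}\,\nu_n\times\delta_{s_0}\times\delta_{s_0}\times\cdots.$$

Its marginal $\bar\nu_n$ on $S^n$ dominates $\nu_n$.

Fix rationals $r<r'$. A *test* is a countable collection of Borel rules, together with a countable collection of Borel sets $N\subseteq S^n$ with $\bar\nu_n(N)=0$; the value of $n$ may vary. Say that $P\in\mathcal P$ *survives* the test if

* $\operatorname{opt}(P,\mathcal H)<r$;
* $P^n(N)=0$ for each set $N$ in the test; and
* $E_{P^n}\operatorname{err}(P,\phi)\ge r'$ for each rule $\phi$ in the test.

We claim that some test has no survivor.

The claim implies (b). Collect such tests for all rational $r<r'$, let $D_n$ be the complement of the union of their null sets in $S^n$, and apply Procedure 3.1 to all their rules. Suppose that $P^n(D_n)=1$ for every $n$. Then for each rational $r'>\operatorname{opt}(P,\mathcal H)$, some rule has expected error below $r'$. Lemma 3.1 gives consistency at $P$.

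Suppose, for a contradiction, that every test has a survivor.

*Step 1: a sequence of cones.* The set $\{P\in\mathcal P:\operatorname{opt}(P,\mathcal H)<r\}$ is nonempty and analytic. Write it as $\{P_w:w\in\mathbb N^{\mathbb N}\}$, with $w\mapsto P_w$ continuous. On $\mathbb N^{\mathbb N}\times S^{\mathbb N}$, put $\lambda=\rho\times\bar\nu$, where the probability measure $\rho$ gives positive mass to every cylinder. Let $\mathcal F_k$ be generated by the first $k$ coordinates of $w$ and of $s$, with $\mathcal F_0$ trivial. For a bounded $\mathcal F_k$-measurable function $f$, put

$$f[w]:=\int f(w,s)\,dP_w^{\mathbb N}(s).$$

Let $\mathcal C_k$ consist of the elements of $L^\infty(\mathcal F_k,\lambda)$ that have a bounded version $f$ with the following property: for some test, $f[w]\ge0$ whenever $P_w$ survives.

The choice of version is immaterial. For each of the countably many prefixes $w|k$, two versions differ on a $\bar\nu_k$-null set, and these sets can be added to the test. It follows that

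$$\mathcal C_k=\mathcal C_{k+1}\cap L^\infty(\mathcal F_k,\lambda).\tag{A.1}$$

A countable union of tests is a test. Hence $\mathcal C_k$ is a convex cone that contains the nonnegative functions. It is also closed under uniformly bounded, almost everywhere convergence of sequences: unite the tests, add the exceptional null sets, and apply bounded convergence.

The intersection of $\mathcal C_k$ with a closed ball of $L^\infty$ is therefore convex and closed in $L^2$. So it is weakly closed in $L^2$, and hence weak\* closed in $L^\infty$. The Krein-Šmulian theorem states that a convex subset of a dual Banach space is weak\* closed if its intersections with closed balls are. Thus $\mathcal C_k$ is weak\* closed.

*Step 2: a measure that is nonnegative on all the cones.* Let

$$K_k:=\Big\{u\in L^1(\mathcal F_k,\lambda):\int uf\,d\lambda\ge0\text{ for all }f\in\mathcal C_k\Big\}.$$

This is a closed convex cone of nonnegative functions. By the bipolar theorem, $\mathcal C_k$ consists exactly of those $f\in L^\infty(\mathcal F_k,\lambda)$ with $\int uf\,d\lambda\ge0$ for all $u\in K_k$.

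The cone $\{E_\lambda[u\mid\mathcal F_k]:u\in K_{k+1}\}$ lies in $K_k$. Any $f\in L^\infty(\mathcal F_k,\lambda)$ that is nonnegative on this cone belongs to $\mathcal C_{k+1}$, and hence to $\mathcal C_k$ by (A.1). By the Hahn-Banach theorem, the cone is dense in $K_k$.

Since every test has a survivor, $\mathcal C_0=[0,\infty)$, and so $u_0:=1$ belongs to $K_0$. Choose successively $u_{k+1}\in K_{k+1}$ with

$$\big\|E_\lambda[u_{k+1}\mid\mathcal F_k]-u_k\big\|_1\le2^{-k-2}.$$

The limits $v_k:=\lim_jE_\lambda[u_j\mid\mathcal F_k]$ exist in $L^1$ and belong to $K_k$. They form a martingale with $v_0\ge1/2$. By Kolmogorov's extension theorem, there is a probability measure $\mu$ with density $v_k/v_0$ on each $\mathcal F_k$. It satisfies

$$\int f\,d\mu\ge0\qquad\text{for all }f\in\bigcup_k\mathcal C_k.\tag{A.2}$$

*Step 3: this measure yields a hard prior.* Let $W\subseteq\mathbb N^{\mathbb N}$ be a cylinder, and let $\psi$ be bounded and continuous on $S^n$. For all large $k$, the function

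$$1_W(w)\Big(\psi(s_1,\dots,s_n)-\inf_{w':\,w'|k=w|k}\int\psi\,dP_{w'}^n\Big)$$

belongs to $\mathcal C_k$, using the empty test. Apply (A.2), let $k\to\infty$, and use the continuity of $w\mapsto P_w$. Doing the same with $-\psi$, we obtain

$$\int1_W\,\psi\,d\mu=\int1_W(w)\int\psi\,dP_w^n\,d\mu.$$

So, under $\mu$, the points $s_1,s_2,\dots$ are conditionally independent given $w$, each with distribution $P_w$. Let $\pi$ be the distribution of $P_w$.

For each Borel rule $\phi$ on $S^n$, the function

$$\|h_{\phi(s_1,\dots,s_n)}(x_{n+1})-y_{n+1}\|-r'$$

belongs to $\mathcal C_{n+1}$, using the test $\{\phi\}$. By (A.2), the $\pi$-average error of $\phi$ is at least $r'$. The same holds for every rule, since a rule agrees with a Borel rule almost everywhere under $\int P^n\,d\pi$. But $\int\operatorname{opt}(P,\mathcal H)\,d\pi\le r$. Thus $\pi$ is hard, contradicting (a). $\square$

### A.2 Proof of Lemma 4.1

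We use two properties of random polynomials.

**(P1)** Fix $t_1,\dots,t_m\in R$ with $m\le k$. If $a$ is Haar distributed on $R^k$ and $p=(a,b)$, then the distribution of $(p(t_1),\dots,p(t_m))$ does not depend on $b$.

Indeed, the polynomial $t^k-t^{k-m}\prod_i(t-t_i)$ has degree less than $k$ and agrees with $t^k$ at every $t_i$. Changing $b$ thus has the same effect on these values as translating $a$.

**(P2)** Fix distinct $t_0,\dots,t_n$ with $n\le k$. If $p$ is Haar distributed on $R_k$, then the conditional distribution of $p(t_0)$, given $p(t_1),\dots,p(t_n)$, has no atoms.

Indeed, add $c\prod_{i=1}^n(t-t_i)$ to $p$, where $c$ is independent and Haar distributed. This changes neither the distribution of $p$ nor the values conditioned on. It adds to $p(t_0)$ a nonzero multiple of $c$, which has no atoms.

Given $p_1,\dots,p_j$, complete them to a curve with independent Haar distributed polynomials. Then draw $n+1$ points $x^0,\dots,x^n$ on the curve, with independent Haar distributed first coordinates. Denote the distribution of these points by $M_n(p_1,\dots,p_j)$. Also put

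$$E_n:=\big\{(x^0,\dots,x^n):x^0\in g[(x^1,1),\dots,(x^n,1)]\big\}.$$

This set is universally measurable. We claim that

$$M_n(p_1,\dots,p_n)(E_n)=0\qquad\text{if }p_k\in Q_k\text{ for all }k\le n.\tag{A.3}$$

To see this, condition on $x^1,\dots,x^n$. For $k>n$, property (P2) shows that every $V(k,p)$ has conditional probability zero of containing $x^0$. The same is true for $k\le n$ and $p\notin Q_k$, because $p-p_k$ then has finitely many roots. Every curve and every patch lies in a set of one of these two kinds. Fubini's theorem now gives (A.3).

We choose polynomials $p_j\in Q_j$ and open sets $O_j\supseteq E_j$ inductively, so that

$$B_j:=\sum_{n\le j}M_n(p_1,\dots,p_j)(O_n)\le(1-2^{-j})\delta.\tag{A.4}$$

An unavoidable set is nonempty. Take any $p_1\in Q_1$, and obtain $O_1$ from (A.3) and outer regularity. Suppose that the first $j$ choices have been made. For $p\in R_{j+1}$, let

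$$\beta(p):=\sum_{n\le j}M_n(p_1,\dots,p_j,p)(O_n).$$

Since the $O_n$ are open, Fatou's lemma shows that $\beta$ is lower semicontinuous. Each term involves at most $j+1$ points. By (P1), the integral $\int\beta(a,b)\,da$ is therefore the same for every $b$. Averaging over $b$ shows that it equals $B_j$.

The set $\{p:\beta(p)\le B_j\}$ is thus closed, and all its sections are nonempty. As $Q_{j+1}$ is unavoidable, this set contains some $p_{j+1}\in Q_{j+1}$. By (A.3), there is an open set $O_{j+1}\supseteq E_{j+1}$ with

$$M_{j+1}(p_1,\dots,p_{j+1})(O_{j+1})\le2^{-j-1}\delta.$$

This gives (A.4) for $j+1$.

Let $\mathbf p=(p_1,p_2,\dots)$, and let $\mu$ be the marginal of $P_{\mathbf p}$ on $X$. For fixed $n$, the measures $M_n(p_1,\dots,p_j)$ converge weakly to $\mu^{n+1}$, because they agree with it on ever more coordinates. Hence, for every $N$,

$$\sum_{n\le N}\mu^{n+1}(E_n)\le\sum_{n\le N}\mu^{n+1}(O_n)\le\liminf_jB_j\le\delta.$$

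Finally, $\mu^{n+1}(E_n)=E[1-\operatorname{err}(P_{\mathbf p},g[\tilde s(n)])]$. $\square$

### A.3 Proof of Lemma 4.2

The selections in rules 1 and 2 can be made universally measurable by the Jankov-von Neumann theorem. In rule 3, the set of points at which $p$ is the simplest choice for the $k$th polynomial is

$$V(k,p)\setminus\bigcup\{V(k,p'):p'\in Q'_k\text{ is simpler than }p\}.$$

This set is Borel. Under Assumption 4.1, every union of such sets is universally measurable. So rule 3 is universally measurable, and therefore so is $g$.

Fix $P$, with marginal $\mu$ on $X$. Fix $\epsilon>0$ and a hypothesis $h$ that is not excepted in the lemma. For any $h'$,

$$|\operatorname{err}(P,h')-\operatorname{err}(P,h)|\le\mu(h'\triangle h).$$

By Lemma 3.1, it suffices to find a rule that, with positive probability, returns an $h'$ with $\mu(h'\triangle h)\le2\epsilon$. There are three cases.

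*Case 1: $h\subseteq V(k,p)$ for some $k$ and some $p\notin Q_k$.* This covers all patches and all curves with $\mathbf p\notin\prod_kQ_k$. Choose a clopen $U$ with $\mu(U\triangle h)\le\epsilon$. Let $\mu'$ be the image under $x\mapsto t$ of the restriction of $\mu$ to $V(k,p)$. If $\mu'$ is carried by at most $k$ points, let $j$ be its number of atoms. Otherwise let $j=k+1$.

With positive probability, $j$ sample points fall in $V(k,p)$ and have distinct first coordinates. Rule 1 then selects a polynomial $p'\notin Q_k$ that agrees with $p$ at these coordinates. By the choice of $j$, the two polynomials agree $\mu'$-almost everywhere. So $V(k,p')$ contains $h$ up to a $\mu$-null set, and

$$\mu\big((V(k,p')\cap U)\triangle h\big)\le\mu(U\triangle h)\le\epsilon.$$

*Case 2: $h$ is a curve on which $\mu$ is purely atomic.* Choose a finite set $J\subseteq h$ of atoms with $\mu(h\setminus J)\le\epsilon$, and let $j=|J|$. With positive probability, rule 2 receives exactly these points in a prescribed order. The curves it returns for $i=1,2,\dots$ all contain $J$. Outside $J$ they are pairwise disjoint, since

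$$(i-i')\prod_l(t-t_l)\ne0$$

when $i\neq i'$ and $t\notin\{t_1,\dots,t_j\}$. One of these curves therefore has mass at most $\epsilon$ outside $J$. It is within $2\epsilon$ of $h$.

*Case 3: $h=\Gamma_{\mathbf p}$ with $\mathbf p\in\prod_kQ_k'$, and $\mu$ is not purely atomic on $h$.* Each $p_k$ has countably many predecessors, and each of these agrees with $p_k$ at finitely many points. So rule 3 returns $h$ itself at all but countably many points of $h$. This happens with positive probability. $\square$

### A.4 Proof of Corollary 4.1

(a) Pass from a model of $\mathrm V=\mathrm L$ to a forcing extension satisfying MA $+\ \neg$CH. The code of $\mathcal H^*$ is unchanged, and so is the truth value of the proposed property. By Theorem 4.1, learnability changes. The last sentence of (a) follows from fact (iv).

(b) First, $Q^*_k$ has no nonempty perfect subset. The statement that a given perfect set lies in $Q_k^*$ is $\Pi^1_1$ in a code for that set. By (iii) and (iv), it would remain true in an extension in which $Q_k^*$ is countable, which is impossible. Every Borel subset of $Q_k^*$ is therefore countable. As $Q_k^*$ is universally measurable, every finite Borel measure is purely atomic on $Q_k^*$.

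Let $\pi$ be a prior, and let $\epsilon>0$. Apply the Jankov-von Neumann theorem to the sets $\{(P,\theta):\operatorname{err}(P,h_\theta)<i\epsilon\}$, using for each $P$ the least integer $i$ that gives a nonempty section. This yields a universally measurable choice $h(P)\in\mathcal H^*$ with

$$\operatorname{err}(P,h(P))\le\operatorname{opt}(P,\mathcal H^*)+\epsilon.$$

By the preceding paragraph, there are countable sets $Q_k'\subseteq Q_k^*$ with the following property for $\pi$-almost every $P$: if $h(P)$ is a curve whose $k$th polynomial lies in $Q_k^*$, then that polynomial lies in $Q'_k$. Lemma 4.2 and Fatou's lemma now give a learner with

$$\limsup_m\int E\operatorname{err}(P,g[\tilde s(m)])\,d\pi\le\int\operatorname{opt}(P,\mathcal H^*)\,d\pi+\epsilon.$$

Since $\epsilon$ is arbitrary, $\pi$ is not hard.

(c) Let $B\subseteq\{0,1\}^{\mathbb N}$ be $\boldsymbol\Pi^1_2$. There is a coanalytic set $G\subseteq\{0,1\}^{\mathbb N}\times R$ such that $z\in B$ exactly when the section $G_z$ is empty. Put $Q^z_k:=R^k\times G_z$. Fix a closed set that projects onto the complement of $G$, and obtain the sets $F_k$ from its section at $z$. This gives a code for $\mathcal H_{Q^z}$ that depends continuously on $z$.

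If $z\in B$, every $Q_k^z$ is empty, and the class is learnable by Lemma 4.2. If $z\notin B$, every $Q_k^z$ contains a set $R^k\times\{b\}$ and is therefore unavoidable. The class is then unlearnable by Lemma 4.1. Taking a set $B$ that is not $\boldsymbol\Sigma^1_2$ proves the last assertion. $\square$

## References

[1] K. L. Buescher and P. R. Kumar, "Selecting model complexity in learning problems," in *Proceedings of the 32nd IEEE Conference on Decision and Control*, 1993.

[2] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff, "A theory of universal learning," in *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 2021.

[3] S. Hanneke and S. Moran, "A theory of universal agnostic learning," arXiv:2601.20961, 2026.

[4] A. S. Kechris, *Classical Descriptive Set Theory*. New York: Springer, 1995.

[5] V. N. Vapnik and A. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, vol. 16, pp. 264–280, 1971.

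[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik-Chervonenkis dimension," *Journal of the ACM*, vol. 36, pp. 929–965, 1989.

[7] G. M. Benedek and A. Itai, "Nonuniform learnability," *Journal of Computer and System Sciences*, vol. 48, pp. 311–323, 1994.

[8] C. J. Stone, "Consistent nonparametric regression," *The Annals of Statistics*, vol. 5, pp. 595–620, 1977.

[9] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff, "Learnability can be undecidable," *Nature Machine Intelligence*, vol. 1, pp. 44–48, 2019.

[10] J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng, "Proper learnability and the role of unlabeled data," in *Proceedings of the International Conference on Algorithmic Learning Theory*, 2025.

[11] K. P. Hart, "Machine learning and the Continuum Hypothesis," arXiv:1901.04773, 2019.

[12] S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss, "Universal Bayes consistency in metric spaces," *The Annals of Statistics*, vol. 49, pp. 2129–2150, 2021.

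[13] M. C. Caro, "From undecidability of non-triviality and finiteness to undecidability of learnability," *International Journal of Approximate Reasoning*, vol. 163, 2023.

[14] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," *TheoretiCS*, vol. 3, article 2, 2024.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[16] L. Ambrosio, S. Di Marino, and G. Savaré, "On the duality between $p$-modulus and probability measures," *Journal of the European Mathematical Society*, vol. 17, pp. 1817–1853, 2015.

[17] F. Delbaen and W. Schachermayer, "A general version of the fundamental theorem of asset pricing," *Mathematische Annalen*, vol. 300, pp. 463–520, 1994.

[18] A. Shamir, "How to share a secret," *Communications of the ACM*, vol. 22, pp. 612–613, 1979.

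[19] D. A. Martin and R. M. Solovay, "Internal Cohen extensions," *Annals of Mathematical Logic*, vol. 2, pp. 143–178, 1970.

[20] V. Pestov, "PAC learnability versus VC dimension: A footnote to a basic result of statistical learning," in *Proceedings of the International Joint Conference on Neural Networks*, 2011.

[21] T. Jech, *Set Theory*, 3rd ed. Berlin: Springer, 2003.
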